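# The Order of Turns Determines the Sample Complexity of Distributed Learning in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents in a finite horizon Dec-POMDP can learn without a model by taking turns, one adapting while the others are frozen. We ask how many episodes a given order of turns needs to reach a near optimal joint policy. To every order we attach an integer $\ell$, computed by a one-line recursion. We prove that $n$ agents who share only the reward, each with $K$ possible observation sequences, need $\tilde\Theta(K^{n-1+1/\ell})$ episodes in the worst case, when the actions, horizon and accuracy are fixed. Two agents with $r$ turns therefore need $\tilde\Theta(K^{1+1/r})$ episodes. Round robin is the unique best order, and for three agents its exponents are given by Fibonacci numbers. Two agents keep benefiting from up to about $\log K/\log\log K$ turns, whereas larger teams need only $\Theta(\log\log K)$. The upper bound holds for every Dec-POMDP and concerns the global optimum.

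## 1. INTRODUCTION

Decentralized POMDPs (Dec-POMDPs) describe teams whose members act on private observations. Banerjee, Lyle, Kraemer and Yellamraju [3] proposed MCQ-ALT, in which such agents learn one at a time from their own histories and the common reward. Their analysis concerns a single turn. They report that two turns often give a near optimal joint policy on benchmarks, and remark that larger teams must agree on an order of turns beforehand. Does the order matter, and what does it cost to have only a few turns?

In this paper we answer both questions. Start every agent at *level* 0. When an agent takes a turn, set its level to one plus the sum of the other agents' levels. If $\ell$ is the level reached in the last turn, then
$$\tilde\Theta\big(K^{\,n-1+1/\ell}\big)$$
episodes are necessary and sufficient, where $K=|\Omega|^{T-1}$ counts one agent's observation sequences. Here the order, the number of actions, the horizon $T$ and the accuracy are fixed, and $\tilde\Theta$ hides powers of $\log K$.

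The recursion has a simple intuition. Suppose the reward is a product of one factor per agent. A learner then sees a signal proportional to the product of its teammates' correlations with their optimal policies. With $\Lambda K^{n-1}$ episodes, its squared correlation can exceed that of a random guess by $\Lambda$ times the product of their gains. Levels are logarithms of these gains.

The main work is to attain this growth in *every* Dec-POMDP without an extra turn. We use a tensor power iteration, rescaled coordinate by coordinate so that its iterates remain policies. It runs until the agents can affect the reward enough to send each other data through it.

Alternating maximization in Dec-POMDPs goes back to JESP [11]. Banerjee [2] reduced the cost of a turn of MCQ-ALT by pruning, and MA2QL [14] alternates Q-learning. Xiong and Singh [15] bound the communication rounds needed in cooperative games. These works target best responses or equilibria. For a single learner, noisy power methods [6] solve bandit problems with low-rank, orthogonally decomposable rewards on Euclidean balls [7], and lower bounds on adaptive rounds are known for matrix problems [8, 13]. We know of no earlier work that determines the cost of a given order of turns. Our tensors have no rank, orthogonality or incoherence structure.

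Several ingredients are borrowed. Evaluating all policies on random trajectories is due to Kearns, Mansour and Ng [9]. Signalling through rewards is familiar from multiplayer bandits [4]. Our trees of sketches resemble those of Ahle et al. [1], and our increasing weights resemble AdaGrad [5]. The lower bound adapts the truncated likelihood method of Simchowitz, El Alaoui and Recht [13].

## 2. DECENTRALIZED POMDP

There are $n\ge2$ agents, each with action set $A$ and observation set $\Omega$, and the horizon is $T$. We assume $|A|,|\Omega|,T\ge2$. At each step, the hidden state and the joint action determine a common reward and the distribution of the next state and joint observation. The finite state set and all these distributions are unknown. Rewards are scaled so that the return $G$ of an episode lies in $[-1,1]$.

An agent's history at step $\tau$ is $h_\tau=(a_0,\omega_1,\dots,a_{\tau-1},\omega_\tau)$. Let $X$ be the set of pairs $(h_\tau,a)$ with $0\le\tau<T$, and put
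$$K=|\Omega|^{T-1},\qquad \beta=|X|\le2|A|^TK .$$
Pairs with $\tau=T-1$ are *leaves*. In each episode agent $i$ reaches one leaf $y_i$.

A joint policy $\pi$ has expected return $V(\pi)$. It is *$\alpha$-optimal* if $V(\pi)\ge\max_{\pi'}V(\pi')-\alpha$.

## 3. LEARNING IN TURNS

An agent's *record* consists of its own actions and observations and the common rewards. Agents share a random seed, which includes all their randomness, but they have no communication channel. Between episodes an agent may *revise*. The policy it follows in an episode is a function of the episode number, the seed, and its record up to its latest revision. Thus a frozen agent follows a list of policies chosen in advance, and continues to record.

**Definition 1.** *A schedule $W=(W_1,\dots,W_r)$ is a sequence of nonempty sets of agents that covers all agents and ends with a singleton $W_r=\{p\}$. A protocol follows $W$ if its revisions occur at predetermined times and form $r$ consecutive stages:*

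- *If $W_t=\{i\}$, stage $t$ is a turn, in which $i$ may revise any number of times.*
- *If $|W_t|>1$, stage $t$ is one simultaneous revision by the members of $W_t$.*

*After the last episode, each agent outputs a deterministic policy computed from the seed and its whole record.*

Simultaneous stages are included so that we can compare turn taking with concurrent learning.

**Definition 2.** *Put $\ell_i(0)=0$. For $i\in W_t$ put*
$$\ell_i(t)=1+\sum_{j\ne i}\ell_j(t-1),$$
*and for other agents put $\ell_i(t)=\ell_i(t-1)$. The level of $W$ is $\ell=\ell_p(r)$.*

By induction, $\ell_i(t)\le1+\sum_{j\neq i}\ell_j(t)$ and levels never decrease. Hence $\ell$ is the largest level. Also,
$$\ell\le1+(n-1)+\dots+(n-1)^{r-1}.\tag{1}$$

## 4. RL UNDER A SCHEDULE

### 4.1 Policies as Vectors

Write $E_0$ for expectation when all agents act uniformly at random. For a leaf $y$ with prefixes $h_\tau$ and actions $a_\tau$, define $\phi(y)\in\mathbb R^X$ by
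$$\phi(y)(h_\tau,a)=\frac{\mathbf 1\{a=a_\tau\}-1/|A|}{2T},$$
with all other entries zero. Then $\|\phi(y)\|_1\le1$.

An agent *plays* a vector $z$ in the cube $[-1,1]^X$ as follows. It picks one step uniformly at random and acts uniformly at all other steps. At the chosen step, with history $h$, it takes $a$ with probability $(1+(z(h,a)-\bar z(h))/2)/|A|$, where $\bar z(h)$ is the mean of $z(h,\cdot)$. The likelihood ratio relative to uniform play is $1+\langle\phi(y),z\rangle$. The ratios of different agents multiply.

For a set $I$ of agents, define the multilinear form
$$F_I\big((z_i)_{i\in I}\big)=E_0\Big[G\prod_{i\in I}\langle\phi(y_i),z_i\rangle\Big].$$
Let $\|F_I\|$ be its largest absolute value on vectors in the cube.

A deterministic policy $\pi_i$ has likelihood ratio $w_{\pi_i}(y)=|A|^T\mathbf 1\{y\text{ is consistent with }\pi_i\}$. Put
$$z_{\pi_i}(h_\tau,a)=2T|A|^{\tau+1}\mathbf 1\{(h_\tau,a)\text{ is consistent with }\pi_i\}.$$
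Telescoping over $\tau$ gives $w_{\pi_i}(y)=1+\langle\phi(y),z_{\pi_i}\rangle$. Moreover $\|z_{\pi_i}\|_\infty\le\kappa:=2T|A|^T$. For every set $J$ of agents,
$$V_J(\pi):=E_0\Big[G\prod_{i\in J}w_{\pi_i}(y_i)\Big]=\sum_{I\subseteq J}F_I\big((z_{\pi_i})_{i\in I}\big).\tag{2}$$
When $J$ is the whole team, $V_J=V$.

### 4.2 Queries and Transmissions

The algorithm uses two operations. In both, the $\xi_j$ are uniform signs drawn afresh from the seed in each episode, and agents not mentioned play uniformly.

- **Query for $i\in I$.** Each $j\in I\setminus\{i\}$ supplies a vector $z_j$ and plays $\xi_jz_j$ for $N_1$ episodes. Agent $i$ takes as its answer $\hat g$ the average of $G\phi(y_i)\prod_{j\in I\setminus\{i\}}\xi_j$. Its mean $g$ satisfies $\langle\theta,g\rangle=F_I(\theta,(z_j)_{j\ne i})$, with $\theta$ in position $i$.
- **Transmission of a sign $b$ by $j\in I$.** Each $i\in I$ holds a vector $z_i$ and plays $\xi_iz_i$ for $N_2$ episodes, except that $j$ plays $b\xi_jz_j$. Every agent can compute the average of $G\prod_{i\in I}\xi_i$, whose mean is $bF_I((z_i))$.

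Every query defines a *channel*: the supplied vectors, together with $z_i=\operatorname{sign}\hat g$. Its *strength* is the value of $F_I$ on these vectors.

### 4.3 The Algorithm: TURN-AMP

Fix $\alpha,\delta\in(0,1/2]$. Let $C$ and then $C_0$ be sufficiently large constants depending only on $n$. Put $\varepsilon=r/(r+1)$ if $n=2$, and $\varepsilon=1/(4n)$ otherwise. The remaining parameters, with counts rounded up, are
$$L=C_0r\ln\frac{\beta}{\alpha\delta},\qquad \sigma=\frac1{4n\ell},\qquad m=\frac{C(2L)^{2n+1}}{\sigma^2},\qquad \eta=\frac{\alpha}{8(2\kappa)^n},$$
$$c=2-(1+\varepsilon)^{n-1},\qquad \Delta=320rm^{3/2}\beta,\qquad \Gamma=\tfrac12c\,\varepsilon^r\eta\,\Delta^{-(n-2+1/\ell)/2},$$
$$\gamma=\frac{\Gamma}{40rm},\qquad N_0=\frac{C|A|^{nT}\beta L}{\alpha^2},\qquad N_1=\frac{C\beta L}{\sigma^2\gamma^2},\qquad N_2=\frac{CL}{\gamma^2}.$$
Products and absolute values of vectors are taken coordinatewise.

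**Step 1: Explore.** Before any revision, all agents play uniformly for $N_0$ episodes. Let $\nu_i$ be the empirical mean of $|\phi(y_i)|$, plus $1/\beta$ in each coordinate. Thus $\nu_i\ge1/\beta$ and $\|\nu_i\|_1\le2$.

**Step 2: Amplify.** The following is done separately for each nonempty set $I$, which we omit from the notation.

For every stage $t$ and every $i\in I\cap W_t$, create a separate tree whose root is labelled $(i,t)$. A node labelled $(j,t')$ with $t'\ge1$ has one child for each $j'\in I\setminus\{j\}$. That child is labelled $(j',t'')$, where $t''$ is the last stage before $t'$ that contains $j'$, or 0 if there is none. Nodes labelled $(j,0)$ are *initial* and have no children. A tree has at most $\ell$ non-initial nodes and at most $n\ell$ nodes.

Agent $i$ maintains weights $d_{i,t}\in\mathbb R^X$, starting from $d_{i,0}=8\sqrt m\,\gamma\nu_i$. Write $D_{i,t}=\operatorname{diag}(d_{i,t})$.

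A node labelled $(i,t)$ holds a $\beta\times m$ matrix $B$, private to agent $i$, with columns
$$m^{-1/2}(\hat g_q+\gamma\nu_i\zeta_q),\qquad q=1,\dots,m .$$
Here $\zeta_q\in\{\pm1\}^X$ is fresh and uniform. At an initial node $\hat g_q=0$. Otherwise $\hat g_q$ answers a query for $i$ in which each child, with label $(j,t')$ and matrix $B_j$, supplies
$$z_j=D_{j,t'}^{-1}B_j\chi,\qquad \chi\in\{\pm1\}^m\text{ fresh and uniform}.$$
A vector outside the cube is replaced by 0. For an initial child the factor $\nu_j$ cancels, so $z_j$ depends only on the seed.

The queries of all nodes of stage $t$, in all trees, are run after the revision of stage $t-1$. Then each $i\in W_t$ revises once. If $i\in I$, it computes its new matrices and sets
$$d_{i,t}(x)=d_{i,t-1}(x)+8\sqrt m\,\big\|\text{row $x$ of the matrix at the root }(i,t)\big\|_2 .$$
Other weights are unchanged. A root matrix is used only to set weights and never supplies a vector.

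**Step 3: Relay.** After the last revision, go through all channels. On each, transmit a pilot sign $+1$. Then let each member of its set $I$ transmit its $N_0$ leaves from Step 1, using $\lceil\log_2\beta\rceil$ signs per leaf. Everything an agent plays here was known to it at its last revision.

**Step 4: Select.** Accept a channel if its pilot average is at least $\gamma/2$. Let $J$ be the union of the sets $I$ that have an accepted channel. Decode the leaves of the agents in $J$ from the signs of the averages on accepted channels. Choose policies for $J$ that maximize the empirical version of $V_J$ on the episodes of Step 1, with a fixed rule for ties. Other agents output a default policy. This step uses only rewards and the seed, so all agents make the same choice.

## 5. ANALYSIS

For the analysis, let a query return its exact mean whenever a supplied vector lies outside the cube. Lemma 2 shows that with high probability this never happens, and in that case the modified process agrees with the algorithm.

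### 5.1 The Basic Query

Let $\mu_i=E_0|\phi(y_i)|$. If $\mu_i(x)\le2/\beta$, then $\mu_i(x)\le2\nu_i(x)$ automatically. Otherwise, by Chernoff's bound, this inequality fails with probability at most $e^{-N_0/(4\beta)}\le e^{-L}$. In Lemmas 1–3 we condition on an outcome of Step 1 with $\mu_i\le2\nu_i$ for all $i$.

**Lemma 1.** *For any supplied vectors and any fixed $\theta$, a query for $i$ satisfies $|\langle\theta,\hat g-g\rangle|\le\sigma\gamma\|\nu_i\theta\|_2$ with probability at least $1-e^{-L}$.*

**Proof:** The quantity $\langle\theta,\hat g\rangle$ averages $N_1$ independent terms, each bounded by $\|\theta\|_\infty\le\beta\|\nu_i\theta\|_2$. Averaged over the signs $\xi_j$, the play is uniform. Since $\|\phi\|_1\le1$, each term has second moment at most
$$E_0\langle\theta,\phi(y_i)\rangle^2\le\sum_x\mu_i(x)\theta(x)^2\le2\beta\|\nu_i\theta\|_2^2 .$$
Bernstein's inequality gives the claim. □

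### 5.2 Tracking the Matrices

Fix $I$ and write $F=F_I$. For $\theta$ in position $i$, define
$$\Psi_\theta\big((\Sigma_j)_{j\ne i}\big)=E\,F\big(\theta,(v_j)_{j\ne i}\big)^2,$$
where $j$ ranges over $I\setminus\{i\}$ and the $v_j$ are independent with $Ev_jv_j^\top=\Sigma_j$. As a function of any one $\Sigma_j$, this equals $\operatorname{tr}(Q\Sigma_j)$ for some $Q\succeq0$ determined by the other arguments. In particular, it is monotone in the positive semidefinite order.

Given the weights, define matrices $C_{i,t}$ and norms $|\theta|_{i,t}=(\theta^\top C_{i,t}\theta)^{1/2}$ as follows. Put $|\theta|_{i,0}=\gamma\|\nu_i\theta\|_2$. For $i\notin W_t$ put $C_{i,t}=C_{i,t-1}$. For $i\in W_t$ put
$$|\theta|_{i,t}^2=\Psi_\theta\big((D_{j,t-1}^{-1}C_{j,t-1}D_{j,t-1}^{-1})_{j\ne i}\big)+\gamma^2\|\nu_i\theta\|_2^2 .\tag{3}$$

**Lemma 2.** *With probability at least $1-\delta/2$, all supplied vectors lie in the cube, and $C_{i,r}(x,x)\le d_{i,r}(x)^2$ for all $I$, $i\in I$ and $x$.*

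**Proof:** Consider a tree whose root has stage $t^*$, and condition on all trees whose roots have earlier stages. This fixes the weights through stage $t^*-1$ and the matrices $C_{i,t}$ through stage $t^*$. Those trees use no data from the present tree. Its disjoint subtrees use separate episodes and signs, so they are conditionally independent.

We claim that a node labelled $(i,t)$, with $N$ nodes in its subtree, satisfies for each fixed $\theta$
$$e^{-4\sigma N}|\theta|_{i,t}\le\|B^\top\theta\|_2\le e^{4\sigma N}|\theta|_{i,t},\tag{4}$$
except with probability $p_t=(2n\beta)^t(m+1)e^{-L}$. We use induction on $t$.

First condition also on the children's matrices $B_j$, and abbreviate $D_j=D_{j,t-1}$. The variables $Y_q=\langle\theta,g_q+\gamma\nu_i\zeta_q\rangle$ are independent copies of a polynomial of degree at most $n$ in uniform signs. Their second moment is
$$S^2=\Psi_\theta\big((D_j^{-1}B_jB_j^\top D_j^{-1})_{j\ne i}\big)+\gamma^2\|\nu_i\theta\|_2^2,$$
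where the first term is absent at an initial node.

Bonami's inequality [12, Theorem 9.21] states that such a polynomial satisfies $(E|Y|^s)^{1/s}\le(s-1)^{n/2}(EY^2)^{1/2}$ for $s\ge2$. Thus $Y_q^2-S^2$ has $L$-th moment norm at most $2(2L)^nS^2$. By symmetrization and Khintchine's inequality, averaging $m$ independent centered copies multiplies this norm by at most $2\sqrt{L/m}$. Markov's inequality then gives
$$m^{-1}\sum_qY_q^2\in(1\pm\sigma)S^2$$
except with probability $e^{-L}$. By Lemma 1, all $m$ errors $\langle\theta,\hat g_q-g_q\rangle$ have magnitude at most $\sigma S$, except with probability $me^{-L}$. Therefore $\|B^\top\theta\|_2\in(1\pm2\sigma)S$, which is within a factor $e^{4\sigma}$ of $S$.

Next replace $B_jB_j^\top$ by $C_{j,t-1}$ in $S^2$, one child at a time. At each replacement, the $\Psi$ term has the form $\sum_{k\le\beta}\|B_j^\top\theta_k\|_2^2$, where the $\theta_k$ depend only on the other children. It is replaced by $\sum_k|\theta_k|_{j,t-1}^2$. The induction hypothesis applies to each $\theta_k$. Hence $S$ is within a factor $e^{4\sigma(N-1)}$ of $|\theta|_{i,t}$, except with probability $(n-1)\beta p_{t-1}$. Adding the failure probabilities proves (4).

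Apply (4) to every node and coordinate vector. By the choice of $L$, the total failure probability is at most $\delta/2$. Since $4\sigma N\le1$, row $x$ at every node labelled $(i,t)$ has norm within a factor $e$ of $C_{i,t}(x,x)^{1/2}$. Using the root with that label, or the definition of $d_{i,0}$, we get
$$d_{i,t}(x)\ge(8/e)\sqrt m\;C_{i,t}(x,x)^{1/2}.$$
At the last stage containing $i$, this gives the second assertion. By Cauchy–Schwarz, it also bounds every supplied coordinate by $e^2/8<1$. □

### 5.3 Growth of the Signal

The next lemma is deterministic. It shows that increasing weights of small total mass cannot hold back the recursion (3), however they were chosen.

**Lemma 3.** *Suppose $\|F_I\|\ge\eta$ and $\|d_{i,r}\|_1\le\Gamma$ for all $i\in I$. Then $C_{i,r}(x,x)>d_{i,r}(x)^2$ for some $i\in I$ and some $x$.*

**Proof:** Let $k=|I|$, and define
$$\|\theta\|_{i,t}=(\theta^\top D_{i,t}\theta)^{1/2},\qquad H_{i,t}(\theta)=\max\big\{|F(\theta,(v_j)_{j\ne i})|:\|v_j\|_{j,t}\le1\big\}.$$
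Since weights increase, $H_{i,t}$ is nonincreasing in $t$. Put $s_t=\varepsilon^{r-t}\eta\,\Gamma^{-k/2}$ and $b_{i,0}=(\Gamma/\Delta)^{1/2}$. Let
$$b_{i,t}=c\,s_0\prod_{j\in I\setminus\{i\}}b_{j,t-1}$$
for $i\in W_t$, and let $b_{i,t}=b_{i,t-1}$ otherwise. We prove by induction that
$$H_{i,t}(\theta)\ge s_t\|\theta\|_{i,t}\quad\Longrightarrow\quad|\theta|_{i,t}\ge b_{i,t}\|\theta\|_{i,t}.\tag{5}$$

For $t=0$ the conclusion holds for every $\theta$, because $\nu_i\ge1/\beta$ and $\Gamma/\Delta=\gamma/(8\sqrt m\beta)$. For $i\notin W_t$, the statement follows from the one for $t-1$, because $H$ does not increase and $s_t\ge s_{t-1}$.

Now let $i\in W_t$, $\|\theta\|_{i,t}=1$ and $H_{i,t}(\theta)\ge s_t$. Put $\lambda=H_{i,t-1}(\theta)\ge s_t$, and let it be attained at vectors $v_j$ with $\|v_j\|_{j,t-1}=1$.

Fix $j\ne i$, and temporarily drop the subscripts $(j,t-1)$. With its other arguments held at this maximizer, $F$ is a linear functional in position $j$. Its absolute value on the unit ball is largest at $v_j$, so it equals $\theta'\mapsto\pm\lambda\,\theta'^\top Dv_j$. Since $\|\theta\|_{i,t-1}\le1$, it follows that
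$$H(\theta')\ge\lambda|\theta'^\top Dv_j|\quad\text{for all }\theta'.$$
If $|\theta'^\top Dv_j|>\varepsilon\|\theta'\|$, then $H(\theta')\ge s_{t-1}\|\theta'\|$. In that case (5) gives $|\theta'|\ge b\|\theta'\|\ge b|\theta'^\top Dv_j|$. So in all cases
$$\theta'^\top Dv_j\le\varepsilon\|D^{1/2}\theta'\|_2+b^{-1}\|C^{1/2}\theta'\|_2 .$$
The right side is the support function of the compact convex set $\varepsilon D^{1/2}\mathbb B+b^{-1}C^{1/2}\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Hence $Dv_j$ belongs to this set. Equivalently, there is $v_j'$ with $\|v_j-v_j'\|\le\varepsilon$ and $bDv_j'\in C^{1/2}\mathbb B$. The latter implies
$$b^2v_j'v_j'^\top\preceq D^{-1}CD^{-1}.$$

Choose such a $v_j'$ for every $j\ne i$. By multilinearity,
$$|F(\theta,(v'_j))|\ge\lambda-\lambda\big((1+\varepsilon)^{k-1}-1\big)\ge c\lambda .$$
Equation (3) and the monotonicity of $\Psi$ give $|\theta|_{i,t}\ge c\lambda\prod_jb_{j,t-1}\ge b_{i,t}$. This proves (5), including the case $k=1$, where the product is empty.

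Take $i=p$ if $k=n$, and any $i\in I$ otherwise. Let $\ell'\ge1$ be the final level of $i$ when the sums in Definition 2 are restricted to $I$. Induction on the stages gives $b_{i,r}=(cs_0)^{\ell'}(\Gamma/\Delta)^{((k-2)\ell'+1)/2}$. Thus
$$\frac{b_{i,r}}{\sqrt\Gamma}=\Big(c\,\varepsilon^r\eta\,\Gamma^{-1}\Delta^{-(k-2+1/\ell')/2}\Big)^{\ell'}\ge2 .$$
Here we used that $\ell'=\ell$ when $k=n$, and $k-2+1/\ell'\le n-2$ when $k<n$.

Choose vectors in the cube on which $|F|\ge\eta$, and let $\theta$ be the one in position $i$. All have weighted norm at most $\sqrt\Gamma$, so $H_{i,r}(\theta)\ge s_r\|\theta\|_{i,r}$. By (5), $|\theta|_{i,r}\ge2\sqrt\Gamma\|\theta\|_{i,r}$. If the lemma failed, the triangle and Cauchy–Schwarz inequalities would give
$$|\theta|_{i,r}\le\sum_x|\theta(x)|\,d_{i,r}(x)\le\sqrt\Gamma\,\|\theta\|_{i,r}.$$
This is a contradiction, since $\theta\ne0$. □

### 5.4 Derivation of the Upper Bound

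**Theorem 4.** *Let $W$ have $r$ stages and level $\ell$. TURN-AMP follows $W$, and on every Dec-POMDP it outputs an $\alpha$-optimal joint policy with probability at least $1-\delta$. It uses at most*
$$K^{\,n-1+1/\ell}\cdot\frac{|A|^{4nT}}{\alpha^4}\cdot\Big(R\ln\frac\beta{\alpha\delta}\Big)^{C_1}$$
*episodes. Here $C_1$ depends only on $n$, and $R=r$ if $n=2$, while $R=2^r$ otherwise.*

**Proof:** With probability at least $1-\delta$, the inequalities $\mu_i\le2\nu_i$, the conclusion of Lemma 2, and the following all hold.

1. Every query has $\|\hat g-g\|_1\le2\sigma\gamma\le\gamma/4$. This is Lemma 1 applied to each coordinate.
2. Every transmission average is within $\gamma/5$ of its mean, by Hoeffding's inequality.
3. For all $J$ and $\pi$, the empirical version of $V_J(\pi)$ has error at most $\alpha/8$. Its summands have magnitude and second moment at most $|A|^{nT}$, and there are at most $2^{n+n\beta}$ pairs $(J,\pi)$, so Bernstein's inequality applies.

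The union bounds in items 1 and 2 cover $\exp(O_n(r\ln(\beta/\alpha)+\ln L))$ events, each of probability at most $e^{-L}$.

Suppose $\|F_I\|\ge\eta$. If every query for $I$ had $\|\hat g\|_1\le\gamma$, the row norms of each root matrix would sum to at most $3\sqrt m\gamma$. Then
$$\|d_{i,r}\|_1\le16\sqrt m\gamma+24rm\gamma\le\Gamma$$
for all $i\in I$, and Lemma 3 would contradict Lemma 2. So some query has $\|\hat g\|_1>\gamma$. Its channel has strength $\langle\operatorname{sign}\hat g,g\rangle\ge3\gamma/4$ and is accepted. Hence $I\subseteq J$.

Every accepted channel has strength at least $3\gamma/10>\gamma/5$, so all decoding is correct. Every $I\not\subseteq J$ has $\|F_I\|<\eta$, so (2) gives
$$|V(\pi)-V_J(\pi)|\le2^n\kappa^n\eta=\alpha/8\quad\text{for all }\pi.$$
Together with item 3, this shows that the output is $\alpha/2$-optimal.

There are at most $2^nnr\ell m$ queries. Each costs $N_1$ episodes, and its channel costs at most $(1+nN_0\lceil\log_2\beta\rceil)N_2$. By (1) and the choice of $\varepsilon$, each of $\ell,m,T,1/c,\varepsilon^{-r}$ is at most a fixed power of $R\ln(\beta/\alpha\delta)$. Up to such powers, $\gamma^{-2}$ is $|A|^{2nT}\alpha^{-2}\beta^{n-2+1/\ell}$, and the total is $|A|^{3nT}\alpha^{-4}\beta^{n-1+1/\ell}$. Finally use $\beta\le2|A|^TK$. □

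### 5.5 A Matching Lower Bound

**Theorem 5.** *Let $\alpha\le1/2$, and let $K$ be sufficiently large in terms of $n$. Suppose a protocol follows a schedule of level $\ell$ and, on every Dec-POMDP, is $\alpha$-optimal with probability at least $2/3$. Then it uses at least $c_n(K/\ln K)^{n-1+1/\ell}$ episodes, where $c_n>0$ depends only on $n$.*

**Proof:** Assign a sign to each action, using both signs. Draw independent uniformly random functions $u_i:\Omega^{T-1}\to\{\pm1\}$. All observations are independent and uniform, and the hidden state stores each agent's observation sequence $x_i$. The only nonzero reward comes at the last step. It is the product of the signs of the last actions, times $\prod_iu_i(x_i)$. The optimal value is 1.

In this proof $L$ is any number in $[1,K/5]$. Put $\Lambda=(K/5L)^{1/\ell}\ge1$, and suppose the protocol uses
$$M\le\frac{\Lambda K^{n-1}}{4L^{n-2}}\tag{6}$$
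episodes. We show that its success probability, averaged over the $u_i$, is at most $\sqrt2(nM+1)e^{-L/8}$. We may fix the seed.

Let $f_{i,k}(x)$ be the sign of the last action that agent $i$ would take in episode $k$ on observing $x$. Define
$$c_{i,k}=K^{-1/2}\sum_xf_{i,k}(x)u_i(x).$$
Put $\lambda_{i,k}=\ell_i(t)$ if the latest revision of $i$ before episode $k$ is in stage $t$, and $\lambda_{i,k}=0$ if there is none. Treat the output of agent $p$ as $f_{p,M+1}$, chosen by one more revision in stage $r$, so that $\lambda_{p,M+1}=\ell$.

During any episode $k'$ before a revision of $i$ in stage $t$, the other agents act on revisions from stages before $t$. Hence, for every episode $k'$ in the record that determines $f_{i,k}$,
$$\sum_{j\ne i}\lambda_{j,k'}\le\lambda_{i,k}-1.\tag{7}$$

Call $(i,k)$ *bad* if $c_{i,k}^2>L\Lambda^{\lambda_{i,k}}$. Let $P'$ be the modified process in which the reward of episode $k$ is replaced by an independent fair sign whenever some $(j,k)$ is bad. Badness is determined before the episode starts. So the probability that some pair is bad is the same under $P'$ as in the true process.

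Fix $(i,k)$ and write $\lambda=\lambda_{i,k}$. Let $k'$ be an episode in the relevant record. Condition on all the $u_j$, the entire past, and the current $x_i$. Under $P'$, the mean reward is zero if some pair $(j,k')$ is bad. Otherwise it is $\pm\prod_{j\ne i}(c_{j,k'}/\sqrt K)$. By (7), its square is at most
$$v=(L/K)^{n-1}\Lambda^{\lambda-1}.$$
By averaging, the same bound holds for the square of the conditional mean $b_{k'}$ given only $u_i$, the past record of $i$, and the current $x_i$.

Let $Q$ be the law under which $u_i$, the observations of $i$ and the rewards are all independent and uniform. Under $P'$, the pair consisting of $u_i$ and the relevant record has density $Z=\prod_{k'}(1+G_{k'}b_{k'})$ with respect to $Q$. Taking conditional expectations one episode at a time and using (6),
$$E_QZ^2\le(1+v)^M\le e^{L\Lambda^\lambda/4}.$$
Under $Q$, the function $f_{i,k}$ is independent of $u_i$. Hoeffding's inequality therefore gives $Q((i,k)\text{ is bad})\le2e^{-L\Lambda^\lambda/2}$. By Cauchy–Schwarz,
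$$P'((i,k)\text{ is bad})\le\sqrt2\,e^{-L/8}.$$

If no pair is bad, then $c_{p,M+1}^2\le L\Lambda^\ell=K/5$. The value of the output is the product of the agents' correlations with their $u_i$, so it is at most $1/\sqrt5<1/2$. A union bound proves the claimed success probability. Since (6) implies $M\le K^n$, taking $L=8\ln(6nK^n)$ proves the theorem. □

The argument also covers two features of MCQ-ALT that Definition 1 omits.

*Signalled handovers.* Suppose turns end at announced, data-dependent times. Each execution then agrees with one of at most $(M+1)^r$ protocols with fixed times. The bound on the success probability is multiplied by this number, which is absorbed by taking $L=O(nr\ln K)$.

*Initial policies that ignore observations.* Suppose the agents first learn such policies concurrently, as in [3]. While one is in use, $|c_{i,k}|=K^{-1/2}|\sum_xu_i(x)|$, whatever the record. We can assign these pairs level 0, and each is bad with probability at most $2e^{-L/2}$.

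## 6. EVALUATION OF SCHEDULES

Fix $n$, $|A|$, $T$, $\alpha\le1/2$ and success probability $2/3$. Theorems 4 and 5 determine the exponent of $K$ for every schedule. Table 1 gives examples.

| Agents | Order of turns | Level | Episodes, up to logarithms |
|---|---|---|---|
| 2 | 1 2 | 2 | $K^{3/2}$ |
| 2 | $r$ alternating turns | $r$ | $K^{1+1/r}$ |
| 3 | 1 2 3 | 4 | $K^{2+1/4}$ |
| 3 | 1 2 1 3 | 6 | $K^{2+1/6}$ |
| 3 | 1 2 3 1 | 7 | $K^{2+1/7}$ |
| 3 | 1 2 3 1 2 | 12 | $K^{2+1/12}$ |
| $n$ | one turn each | $2^{n-1}$ | $K^{n-1+2^{1-n}}$ |

Table 1: Worst-case cost of some schedules.

The first row is the schedule used in the experiments of [3]. An agent has $\Theta(K)$ leaves, so on this schedule any algorithm needs about $\sqrt K$ episodes per leaf to approach the global optimum in the worst case.

To find the best order, put $f_t=0$ for $t\le0$, and $f_t=1+f_{t-1}+\dots+f_{t-n+1}$ for $t\ge1$. For $n=2$ this gives $f_t=t$. For $n=3$ it gives $1,2,4,7,12,20,\dots$, the Fibonacci numbers less one.

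**Corollary 6.** *Every schedule of $r$ single-agent turns has $\ell\le f_r$. Equality holds exactly for round robin, where every $n$ consecutive turns go to distinct agents.*

**Proof:** Let $a_t$ be the level reached in turn $t$. It is one plus the sum of $a_{t'}$ over the latest earlier turns of the other agents. These are at most $n-1$ distinct indices below $t$. Since $f$ is strictly increasing on $t\ge0$, induction gives $a_t\le f_t$.

Equality at $t>1$ requires those indices to be all the positive ones among $t-1,\dots,t-n+1$, and it requires $a_{t-1}=f_{t-1}$. Descending from $t=r$ forces round robin, which attains equality. □

For $n\ge3$, let $\rho_n>1$ be the positive root of $x^{n-1}=x^{n-2}+\dots+1$. In particular, $\rho_3$ is the golden ratio.

**Corollary 7.** *Let $C'$ be a sufficiently large constant. The least number of single-agent turns with which $K^{n-1}(\ln K)^{C'}$ episodes suffice is*
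$$\Theta\Big(\frac{\ln K}{\ln\ln K}\Big)\ \text{ for }n=2,\qquad(1+o(1))\frac{\ln\ln K}{\ln\rho_n}\ \text{ for }n\ge3 .$$
*If simultaneous stages are allowed, the first expression is unchanged, and $\rho_n$ is replaced by $n-1$ in the second.*

**Proof:** By Theorem 5, this budget requires $\ell=\Omega(\ln K/\ln\ln K)$. Conversely, $\ell\ge\ln K/\ln\ln K$ gives $K^{1/\ell}\le\ln K$. For the stated numbers of stages, the factor $R$ in Theorem 4 is polylogarithmic in $K$.

It remains to convert levels into stages. For $n=2$ we have $f_r=r$. For $n\ge3$, the positive sequence $f_t+1/(n-2)$ satisfies the homogeneous recurrence, so $f_r=\Theta(\rho_n^r)$. With simultaneous stages the largest level is given by (1), which is attained when everyone revises in each stage but the last. □

## 7. CONCLUSION

We have shown that one integer, the level of a schedule, determines the exponent of $K$ in the cost of learning a Dec-POMDP in turns. Round robin is optimal among orders of single turns. Concurrent revision does not improve the exponent for two agents, and it saves a constant fraction of the stages for larger teams.

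The bounds match in $K$ only. We have not optimized the factor $|A|^{4nT}/\alpha^4$, so the joint dependence on actions, horizon and accuracy remains open. The results count episodes, and Step 4 is an exhaustive search. Finally, the upper bound lets a frozen agent follow a prepared list of policies. The lower bound also applies when it must hold a single deterministic policy, as in MCQ-ALT, but we do not determine the exact cost under that restriction.
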